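\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\C{\mathcal C}
\def\eps{\varepsilon}
\def\k{^{(k)}}
\def\z{^{(0)}}
\def\diag{\operatorname{diag}}

\begin{document}
\title{Robust convergence to strict saddle points\\ in an inertial line--search method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm iPila of Bonettini, Ochs, Prato and Rebegoldi chooses, at every iteration, between a heavy-ball step and an Armijo step for a merit function. Each of these steps is repelled by strict saddle points. We prove that the rule choosing between them can nevertheless make a nondegenerate saddle attract an open set of initial data, at a linear rate. This happens in every dimension, already for quadratic functions, and it happens from rest for coercive semialgebraic functions. It persists under all small $C^2$ perturbations of the objective, under arbitrary small variations of the parameters along the run, and under slightly inexact steps. We also prove an avoidance theorem that allows infinitely many switches between the two steps. For unit steps that do not reverse the velocity, the two results give exact thresholds. In dimension one, traps exist if and only if the inertial parameter $\beta$ exceeds $1/2$. For $(\sqrt5-1)/2\le\beta<1$, they exist if and only if the damping parameter $\gamma$ is smaller than $\beta$.
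\end{abstract}

\section{Introduction}

Descent methods for the nonconvex problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)
\end{equation}
are commonly analysed through the Kurdyka--\L{}ojasiewicz inequality, which forces bounded iterates to converge to a stationary point \cite{ABS,iPiano,BOPR}. Such an analysis does not say which stationary point is reached. For smooth $f$, one expects a \emph{strict saddle}, that is, a stationary point whose Hessian has a negative eigenvalue, to attract only a null set of initial data.

This has been proved for gradient descent \cite{Lee}, for the heavy-ball method \cite{OW}, and for step sizes prescribed in advance \cite{PPW,MB2}. Much less is known when the update is selected by a test on the current iterate. The closest work is that of Mu\c{s}at and Boumal \cite{MB}, who prove avoidance for an Armijo rule modified so that the step size eventually becomes constant. They leave open the treatment of algorithms with more complex branching \cite[Section 7]{MB}. They also give an example in which gradient descent maps an open set onto a saddle, but it requires an exceptional step size and disappears when that step size is perturbed \cite[Remarks 6 and 12]{MB}.

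We study the question for iPila, introduced by Bonettini, Ochs, Prato and Rebegoldi \cite{BOPR}. This method tries a heavy-ball step \cite{Polyak}. If that step does not sufficiently decrease a merit function of position and velocity, the method takes an Armijo step for the merit function instead. It converges to a stationary point with essentially no restriction on its parameters, and \cite{BOPR} points to inertia as a possible means of escaping from stationary points. Both steps are unstable at every strict saddle, and the merit function always decreases. \emph{Does iPila avoid strict saddles?}

Our contribution has two parts. (i) The answer is negative in a robust sense. For an open set of parameters, a $C^2$-open set of objectives and an open set of initial data, the iterates converge linearly to a nondegenerate saddle (Theorems \ref{thm:high} and \ref{thm:one}, Corollary \ref{cor:rest}). In particular, a small randomization of the initial point, of the step sizes or of the objective does not help. (ii) We prove an avoidance theorem in which the switching need not stop (Theorem \ref{thm:avoid}), and deduce exact thresholds for the existence of traps (Corollary \ref{cor:sharp}). We also show that the adaptive parameter rule used in the experiments of \cite{BOPR} excludes the phenomenon (Proposition \ref{prop:rule}).

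The acceptance test turns out to act as a feedback controller. When the iterate approaches the saddle too fast, the test selects the step that brakes harder, and otherwise it selects the step that brakes less. The underlying interval dynamics is familiar from expansions in noninteger bases \cite{Renyi}. Its robustness comes from an overlap property also found in blenders \cite{BD} and in $\beta$-encoders \cite{DDGV}, and our avoidance proof is a counting argument of the kind used in control with limited data rate \cite{NE}. We claim no novelty for these ideas. What is new is that a descent test produces such a controller by itself, and that it can do so in the presence of directions of positive curvature.

Section \ref{sec:prelim} recalls the algorithm and defines robust traps. Section \ref{sec:abstract} gives an abstract criterion for their existence. Section \ref{sec:appl} states the results for iPila, whose proofs are in the Appendix, and Section \ref{sec:num} gives an example that can be checked by hand.

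\section{Preliminaries}\label{sec:prelim}

Throughout, $f\in C^2(\R^n)$, so the nonsmooth term of \cite{BOPR} is zero, and ``null'' refers to Lebesgue measure. We replace the auxiliary variable $s$ of \cite{BOPR} by the velocity $v=x-s$. The state is $z=(x,v)$ and the merit function is
\[
\Phi(x,v)=f(x)+\tfrac12\|v\|^2 .
\]
Fix $\sigma,\delta\in(0,1)$ and a tolerance $\tau\ge0$. Iteration $k$ of iPila \cite[Algorithm 3]{BOPR} acts on $z=z\k$ as follows.
\begin{enumerate}[label=\textsc{Step} \arabic*.,leftmargin=*]
\item Choose $\alpha_k>0$, $\beta_k\ge0$, $\gamma_k>0$ from fixed compact ranges, and set $\hat d=\beta_kv-\alpha_k\nabla f(x)$.
\item Choose $d$ with $\|d-\hat d\|^2\le\frac{\tau}{2+\tau}\|\hat d\|^2$, and set
$\Delta_k=\frac{1}{2\alpha_k}(\|d-\hat d\|^2-\|\hat d\|^2)-\gamma_k\|v\|^2\le0$.
\item Set $Pz=(x+d,\,d)$ and $S_\lambda z=\big(x+\lambda d,\ (1-\lambda\gamma_k)v-\lambda\frac{\beta_k}{\alpha_k}d\big)$.
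\item Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $\Phi(S_\lambda z)\le\Phi(z)+\sigma\lambda\Delta_k$.
\item Set $z^{(k+1)}=Pz$ if $\Phi(Pz)\le\Phi(z)+\sigma\lambda_k\Delta_k$, and $z^{(k+1)}=S_{\lambda_k}z$ otherwise.
\end{enumerate}
Step 2 is the inexactness criterion of \cite{BOPR}, since the model minimized there equals $(\|d-\hat d\|^2-\|\hat d\|^2)/(2\alpha_k)$. A run is \emph{exact} if $\tau=0$, and it starts \emph{from rest} if $v\z=0$. We write $S=S_1$.

Consider exact runs with constant parameters $\alpha,\beta,\gamma$. Then $P$ and $S_\lambda$ are $C^1$ maps. At a point where $\nabla f(x)=0$, the map $P$ multiplies the velocity by $\beta$, and $S$ multiplies it by
\begin{equation}\label{m}
m=1-\gamma-\beta^2/\alpha .
\end{equation}
To each eigenvalue $q$ of $\nabla^2f(x)$ there correspond the Jacobian blocks
\begin{equation}\label{blocks}
\begin{pmatrix}1-\alpha q&\beta\\-\alpha q&\beta\end{pmatrix},\qquad
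\begin{pmatrix}1-\lambda\alpha q&\lambda\beta\\ \lambda\beta q&1-\lambda\gamma-\lambda\beta^2/\alpha\end{pmatrix}
\end{equation}
of $P$ and $S_\lambda$. Their determinants are $\beta$ and $(1-\lambda\gamma)(1-\lambda\alpha q)-\lambda\beta^2/\alpha$. Their characteristic polynomials take the values $\alpha q$ and $\lambda^2\alpha\gamma q$ at $1$. Hence, at a strict saddle, \emph{each of these maps has a real eigenvalue larger than $1$}.

\begin{lemma}[{\cite[Theorems 2 and 6]{MB}}]\label{lem:null}
Let $g:\R^N\to\R^N$ be $C^1$, with $Dg$ invertible almost everywhere. Then preimages of null sets under $g$ are null. Moreover, the points whose orbit converges to a fixed point at which $Dg$ has an eigenvalue of modulus larger than $1$ form a null set.
\end{lemma}

\begin{definition}\label{def:trap}
Let $H$ be a nonsingular symmetric matrix with a negative eigenvalue. We call $H$ a \emph{robust trap} for $(\alpha,\beta,\gamma,\sigma)$ if there are a cone $\C\subset\R^{2n}$ with nonempty interior, $\eta>0$ and $\theta\in(0,1)$ with the following property.

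Let $\bar x$ be a stationary point of a $C^2$ function $f$, and let $B$ be a closed ball centred at $\bar x$ on which $\|\nabla^2f-H\|\le\eta$. Consider any run with $\tau\le\eta$ whose Armijo constant and parameters $\alpha_k,\beta_k,\gamma_k$ differ from $\sigma,\alpha,\beta,\gamma$ by at most $\eta$. If $x\z\in B$ and $(x\z-\bar x,v\z)\in\C$, then
\[
\lambda_k=1\quad\text{and}\quad\|x\k-\bar x\|\le\theta^k\|x\z-\bar x\|\qquad\text{for all }k\ge0 .
\]
\end{definition}

The parameters and the errors in this definition may be chosen at random, or by an opponent who knows the iterates and wants to escape.

\section{Abstract trapping criterion}\label{sec:abstract}

We reduce the existence of a robust trap to a finite-time property of a piecewise linear model. Its data are $\eps\ge0$, the parameters $\beta,\gamma,\sigma$, and a nonsingular symmetric matrix $A$ with a negative eigenvalue. For $z=(x,v)$, put
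\begin{equation}\label{model}
d=\beta v-Ax,\qquad Pz=(x+d,\,d),\qquad Sz=\big(x+d,\ (1-\gamma)v-\eps\beta d\big),
\end{equation}
and
\begin{align}
T_P(z)&=\|d\|^2-(1-2\sigma\gamma)\|v\|^2+\eps\big(2\langle Ax,d\rangle+\langle Ad,d\rangle+\sigma\|d\|^2\big),\label{TP}\\
T_S(z)&=T_P(z)+\|(1-\gamma)v-\eps\beta d\|^2-\|d\|^2 .\label{TS}
\end{align}
If $\eps=1/\alpha$ and $f(x)=\frac\eps2\langle Ax,x\rangle$, then \eqref{model} gives the two exact unit steps of iPila. In this case $T_P(z)=2[\Phi(Pz)-\Phi(z)-\sigma\Delta]$, and likewise for $T_S$. We also allow the limiting case $\eps=0$.

A \emph{model orbit} is a sequence in which every step is either $z\mapsto Pz$ with $T_P(z)\le0$, or $z\mapsto Sz$ with $T_P(z)\ge0$. Both choices are allowed when $T_P(z)=0$.

\begin{condition}[Trapping cone]\label{cond}
There are a closed cone $\C\subset\R^{2n}$ with nonempty interior and an integer $K\ge1$ such that every model orbit with $z\z\in\C\setminus\{0\}$ satisfies:
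\begin{enumerate}[label={\it[H\arabic*]}]
\item\label{H1} $T_S(z\k)<0$ for $0\le k<K$;
\item\label{H2} $\|x\k\|<\|x\z\|$ for $1\le k\le K$;
\item\label{H3} $z^{(K)}\in\operatorname{int}\C$.
\end{enumerate}
\end{condition}

Here \ref{H1} says that no backtracking occurs, \ref{H2} gives the contraction, and \ref{H3} allows the argument to be repeated. No distance from the switching surface $\{T_P=0\}$ is required.

\begin{theorem}\label{thm:abstract}
Under Condition \ref{cond}, there is $\eta_0>0$ such that, whenever $\alpha>0$ and $|1/\alpha-\eps|<\eta_0$, the matrix $A/\alpha$ is a robust trap for $(\alpha,\beta,\gamma,\sigma)$ with cone $\C$.
\end{theorem}

\begin{proof}
Take $\bar x=0$. We claim that there are $\eta_0>0$ and $\theta_0\in(0,1)$ with the following property. Suppose that a run with Armijo constant $\sigma'$ satisfies, for all $k$,
\begin{equation}\label{close}
\max\Big\{|1/\alpha_k-\eps|,\ |\beta_k-\beta|,\ |\gamma_k-\gamma|,\ |\sigma'-\sigma|,\ \tau,\ \sup_B\|\alpha_k\nabla^2f-A\|\Big\}\le\eta_0,
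\end{equation}
and that $x\z\in B$ and $z\z\in\C\setminus\{0\}$. Then $\lambda_k=1$ for $k<K$, $\|x\k\|\le\theta_0\|x\z\|$ for $1\le k\le K$, and $z^{(K)}\in\C$.

The theorem follows by iterating this claim, with $\theta=\theta_0^{1/K}$. Indeed, the state $0$ is fixed, and for $|1/\alpha-\eps|<\eta_0$ the runs in Definition \ref{def:trap} satisfy \eqref{close} when $\eta$ is small.

Suppose that the claim fails for $\eta_0=1/j$ and $\theta_0=1-1/j$, for every $j\ge2$, with data $f_j$, $B_j$ and states $z_j\k$. Replacing $f$ by $t^{-2}f(t\,\cdot)$ and dividing the states by $t$ turns runs into runs and preserves \eqref{close}. We may therefore assume that $\|z_j\z\|=1$ and $z_j\z\to z\z\in\C\setminus\{0\}$. Note that $\sup_{B_j}\|\nabla^2f_j-\eps A\|\to0$.

We show by induction on $k\le K$, passing to subsequences, that $x_j\k\in B_j$ and $z_j\k\to z\k$, where $z\z,\dots,z\k$ is the beginning of a model orbit. Assume this for some $k<K$. Integrating \eqref{close} along $[0,x_j\k]$ shows that the step $d_j\k$ converges to $d\k=\beta v\k-Ax\k$. Every finite model orbit can be continued, and both possible successors of $z\k$ have position $x\k+d\k$. So \ref{H2} gives $\|x_j\k+d_j\k\|<\|x_j\z\|$ for large $j$, and this trial point lies in $B_j$.

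By Taylor's formula, the quantities $2[\Phi(Sz)-\Phi(z)-\sigma'\Delta_k]$ and $2[\Phi(Pz)-\Phi(z)-\sigma'\Delta_k]$ of the $j$th run converge to $T_S(z\k)$ and $T_P(z\k)$. By \ref{H1}, $\lambda_k=1$ for large $j$. Along a subsequence, Step 5 always selects the same map. In the limit we obtain a permitted step of the model, which completes the induction.

The strict conditions \ref{H2} and \ref{H3} for the limit orbit now imply the conclusions of the claim for large $j$ in the subsequence, a contradiction.
\end{proof}

\section{Applications of the abstract criterion}\label{sec:appl}

\subsection{Robust traps}

The first result concerns saddles of index one in an arbitrary dimension.

\begin{theorem}\label{thm:high}
Let $n\ge1$, $\sigma\in(0,1)$, $\gamma\in(0,1/2)$, $a_2,\dots,a_n\in(0,2)$, and put $\rho=\sqrt{1-2\sigma\gamma}$. Assume one of the following.
\begin{enumerate}[label=(\roman*)]
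\item $a_2=\dots=a_n=1$, and
\begin{equation}\label{range}
1-\gamma<\rho<\beta,\qquad \gamma\beta(\beta+\rho^2)\le\rho^3 .
\end{equation}
\item $\rho<\beta\le\bar\beta$ for some fixed $\bar\beta\ge1$, and $\gamma$ is small enough in terms of $\sigma,\bar\beta,a_2,\dots,a_n$.
\end{enumerate}
Then there is $a\in(0,1)$ such that, for all sufficiently large $\alpha$, the matrix
\[
H=\alpha^{-1}\diag(-a,a_2,\dots,a_n)
\]
is a robust trap for $(\alpha,\beta,\gamma,\sigma)$.
\end{theorem}

\begin{remark}
The step size is not large relative to the curvature: $\alpha\|H\|<2$, and $\alpha\|H\|\le1$ in case (i). A large $\alpha$ only means that $f$ is small compared with the kinetic term of $\Phi$, whose weight is fixed.

Condition \eqref{range} holds for $(\beta,\gamma,\sigma)=(0.9,0.4,0.25)$. For the values $\sigma=10^{-4}$ and $\gamma=10^{-5}$ used in \cite{BOPR}, it holds for every $\beta\in[1,300]$. Every $\beta>(\sqrt5-1)/2$ occurs in \eqref{range}. For $\beta\ge1$ take $\gamma$ small. For $\beta<1$ take $1-\beta<\gamma<\beta/(1+\beta)$, and choose $\sigma$ so that $\rho$ is slightly below $\beta$.
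\end{remark}

In dimension one, neither a large $\alpha$ nor the bound $\beta>(\sqrt5-1)/2$ is needed.

\begin{theorem}\label{thm:one}
Let $m$ be as in \eqref{m}, and assume that
\begin{equation}\label{range1}
1-\beta<m<\beta<1,\qquad \sigma_0:=\frac{1-\beta^2}{\beta^2/\alpha+2\gamma}<1 .
\end{equation}
Then for every $\sigma>\sigma_0$ close enough to $\sigma_0$ there is $\mu>0$ such that the $1\times1$ matrix $H=-\mu$ is a robust trap for $(\alpha,\beta,\gamma,\sigma)$.
\end{theorem}

The traps can be entered with the usual initialization, on problems that satisfy all the hypotheses of the convergence theorem in \cite{BOPR}.

\begin{corollary}\label{cor:rest}
Let $H$ and the parameters be as in Theorem \ref{thm:high} or \ref{thm:one}. There are a coercive semialgebraic $C^2$ function $f$ with Lipschitz gradient, with $\nabla f(0)=0$ and $\nabla^2f(0)=H$, and a nonempty open set $U\subset\R^n$, such that every exact run started from rest in $U$ converges to $0$. The same holds, with $0$ replaced by a nearby strict saddle, under all sufficiently small perturbations of $f$ in $C^2$, of the parameters $\alpha_k,\beta_k,\gamma_k,\sigma$, and of the tolerance $\tau=0$.
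\end{corollary}

\subsection{Avoidance and exact thresholds}

We say that $f$ has \emph{$p$ concave coordinates} at a stationary point $\bar x$ if, in some orthonormal coordinates centred at $\bar x$ and in a neighbourhood of $\bar x$,
\[
f(x)=\phi_1(x_1)+\dots+\phi_p(x_p)+\psi(x_{p+1},\dots,x_n),\qquad\phi_i''(0)<0 .
\]
This holds with $p=1$ at every strict saddle of a function of one variable, and at every strict saddle near which $f$ is quadratic.

\begin{theorem}\label{thm:avoid}
Consider exact runs with constant parameters, where $\beta>0$ and $m\ge0$. Let $f$ have $p\ge1$ concave coordinates at $\bar x$, and assume that
\[
\text{(a)}\quad\beta^p+(1-\gamma)^p\le1,\qquad\text{or}\qquad\text{(b)}\quad p=n\ \text{ and }\ 2\beta^n\le1 .
\]
Then there is a ball $B$ centred at $\bar x$ such that the initial states for which $\lambda_k=1$ and $x\k\in B$ for all $k$ form a null set.

Suppose in addition that $\nabla^2f\preceq L\,\mathrm{Id}$ on $\R^n$ and that
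\begin{equation}\label{unit}
\gamma<2(1-\sigma),\qquad \alpha L+\frac{2(1-\sigma)}{2(1-\sigma)-\gamma}\,\frac{\beta^2}{\alpha}\le2-\sigma,\qquad(1-\gamma)\alpha L<m .
\end{equation}
Then the initial states for which $x\k\to\bar x$ form a null set.
\end{theorem}

For $p=1$, assumption (a) is simply $\gamma\ge\beta$, and (b) is $n=1$, $\beta\le1/2$. Neither bound can be improved.

\begin{corollary}\label{cor:sharp}
Restrict attention to parameters with $\beta>0$ and $m\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Given $\beta$, a robust trap exists in dimension one for some $(\alpha,\gamma,\sigma)$ if and only if $\beta>1/2$.
\item Given $\beta\in[(\sqrt5-1)/2,1)$ and $\gamma>0$, a robust trap exists in some dimension for some $(\alpha,\sigma)$ if and only if $\gamma<\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For necessity, apply the first part of Theorem \ref{thm:avoid}, with $p=1$, to $f(x)=\frac12\langle Hx,x\rangle$.

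For sufficiency, let $1/2<\beta<1$ and $\max\{0,1-\beta-\beta^2\}<\gamma<\beta$. Choose $\alpha$ so that $\beta^2/\alpha$ is slightly smaller than $\beta-\gamma$. Then $m$ is slightly larger than $1-\beta<\beta$, and $\beta^2/\alpha+2\gamma$ is close to $\beta+\gamma>1-\beta^2$. Hence \eqref{range1} holds. Since $1-\beta-\beta^2\le0$ for $\beta\ge(\sqrt5-1)/2$, this proves (ii), and it proves (i) for $\beta<1$. For $\beta\ge1$, use Theorem \ref{thm:high} with $n=1$ and $\alpha$ so large that $m\ge0$.
\end{proof}

The experiments in \cite[Section 5.1]{BOPR} do not use constant parameters. With the constants chosen there, the rule can be written as
\begin{equation}\label{rule}
\alpha_k=(L_k/2+1-\gamma)^{-1},\qquad\beta_k=(1-2\gamma)\alpha_k,\qquad\gamma_k=\gamma\in(0,1/2),
\end{equation}
where $L_{k+1}=L_k$ if $\Phi(Pz\k)\le\Phi(z\k)+\sigma\Delta_k$, and $L_{k+1}=tL_k$ otherwise, for a fixed $t>1$. This rule was introduced to save computation. It also removes the traps, by the stabilization argument of \cite{MB}.

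\begin{proposition}\label{prop:rule}
Let $f\in C^2(\R^n)$ have a Lipschitz gradient. For every $L_0>0$ outside a countable set, the initial states for which the exact run with rule \eqref{rule} converges to a strict saddle form a null set.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

The following example needs only the evaluation of a few rational expressions. Take
\[
f(x)=-\frac{x^2}{2000},\qquad\alpha=2,\qquad\beta=0.9,\qquad\gamma=10^{-5},\qquad\sigma=\tfrac12 .
\]
For $v>0$, put $\xi=-x/v$ and $r=d/v=0.9-0.002\,\xi$. By \eqref{model} and \eqref{TP}, the two steps act on $\xi$ through the increasing maps
\[
P:\ \xi\mapsto\frac{\xi}{r}-1,\qquad S:\ \xi\mapsto\frac{\xi-r}{0.59499+0.0009\,\xi},
\]
and $T_P/v^2=0.249\,r^2+0.9\,r-0.99999$ is decreasing for $\xi\in[3,7]$. Rounded values are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\xi$&$3$&$4$&$4.5$&$7$\\\hline
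$T_P/v^2$&$0.0036$&$0.0009$&$-0.0004$&$-0.0071$\\
image under $S$&$3.52$&&$6.02$&\\
image under $P$&&$3.48$&&$6.90$
\end{tabular}
\end{center}
On $[3,7]$, the step $S$ is therefore used only for $\xi<4.5$, and $P$ only for $\xi>4$. In both cases the new value of $\xi$ lies in $(3,7)$, and the new velocity is positive. Moreover, $T_S/v^2<0.004-0.78+0.37<0$, and $x$ is multiplied by $1-r/\xi\in(0,0.88)$. Condition \ref{cond} holds with $K=1$.

Thus every run with $v\z>0$ and $3v\z\le-x\z\le7v\z$ converges linearly to the \emph{global maximizer} of $f$, while $\Phi$ decreases at every step. Either of the two steps, used alone, diverges from almost every such state.

\section{Conclusions}

A sufficient decrease test that switches between two saddle-avoiding methods can stabilize a saddle, and small perturbations of the data or of the parameters do not remove this effect. For iPila with unit steps and $m\ge0$, taking $\gamma\ge\beta$ rules out robust traps in every dimension. The monotone rule \eqref{rule} gives avoidance for general smooth objectives.

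We have not determined whether robust traps exist in dimension $n\ge2$ when $\gamma<\beta\le1/2$. Theorem \ref{thm:avoid} also does not cover $m<0$, runs that backtrack infinitely often, or saddles without a concave coordinate.

\appendix
\section{Appendix: analysis of iPila near a strict saddle}

\subsection{Construction of the traps}

We begin with the one-dimensional case, which shows the mechanism most directly.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Take $\eps=1/\alpha$ and $A=-a$, with $a>0$ small. For $v>0$, put $\xi=-x/v$ and $r=d/v=\beta-a\xi$. The steps $P$ and $S$ multiply $v$ by $r$ and by $m+\eps\beta a\xi$, respectively. They send $\xi$ to
\[
\frac\xi r-1\qquad\text{and}\qquad\frac{\xi-r}{m+\eps\beta a\xi}.
\]
As $a\to0$, these maps converge locally uniformly to $P_0(\xi)=\xi/\beta-1$ and $S_0(\xi)=(\xi-\beta)/m$. The limits are increasing and expanding. Their fixed points $\xi_P=\beta/(1-\beta)$ and $\xi_S=\beta/(1-m)$ satisfy $\beta<\xi_S<\xi_P$.

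Choose $t\in(1-\beta,m)$ and put $c=\xi_S+t(\xi_P-\xi_S)$. Since $t/m<1$ and $(1-t)/\beta<1$,
\[
\xi_S<P_0(c)<c<S_0(c)<\xi_P .
\]
Fix $\xi_-\in(\xi_S,P_0(c))$ and $\xi_+\in(S_0(c),\xi_P)$. For a small $\omega>0$ we have
\begin{equation}\label{cover}
S_0([\xi_-,c+\omega])\cup P_0([c-\omega,\xi_+])\subset(\xi_-,\xi_+).
\end{equation}

It remains to place the switching threshold near $c$. Put $\Gamma=\eps\beta^2+2\gamma$. From $m>1-\beta$ we get $\alpha>\beta$ and $\Gamma<\beta+\gamma<1+\beta$. Hence $\sigma_0>1-\beta$ and $\alpha+\sigma_0>1$, so the function
\[
\ell(\xi)=\eps\beta\,\big(2(\alpha+\sigma_0-1)\xi+\beta\big)
\]
is positive and strictly increasing for $\xi>0$. By \eqref{TP}, uniformly on $[\xi_-,\xi_+]$,
\begin{align*}
T_P/v^2&=r^2-1+2\sigma\gamma+\eps(2a\xi r-ar^2+\sigma r^2)\\
&=(\sigma-\sigma_0)\Gamma-a\,\ell(\xi)+O(a^2+a|\sigma-\sigma_0|).
\end{align*}
Given $\sigma>\sigma_0$, set $a=(\sigma-\sigma_0)\Gamma/\ell(c)$. As $\sigma\downarrow\sigma_0$, we have $T_P/(av^2)\to\ell(c)-\ell(\xi)$ and $T_S/v^2\to m^2-\beta^2<0$, uniformly on $[\xi_-,\xi_+]$.

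For $\sigma$ close to $\sigma_0$, a model orbit therefore uses $S$ only if $\xi\le c+\omega$, and $P$ only if $\xi\ge c-\omega$. By \eqref{cover}, the new value of $\xi$ lies in $(\xi_-,\xi_+)$, and the new velocity is positive. Since $0<r<\beta<\xi$, the position is multiplied by $1-r/\xi\in(0,1)$. Thus $\C=\{v\ge0,\ \xi_-v\le-x\le\xi_+v\}$ satisfies Condition \ref{cond} with $K=1$. Theorem \ref{thm:abstract} gives the result, with $\mu=a/\alpha$.
\end{proof}

In higher dimension, the coordinates of positive curvature must decay faster than the controlled one. Otherwise they would take over the acceptance test. We obtain this by forcing several steps $S$ after each step $P$.

\begin{proof}[Proof of Theorem \ref{thm:high}]
We verify Condition \ref{cond} for $\eps=0$ and $A=\diag(a_1,\dots,a_n)$, where $a_1=-a$. In this proof $m=1-\gamma$. For small $\gamma$, the inequalities \eqref{range} hold in case (ii) as well. We have
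\[
T_P=\|d\|^2-\rho^2\|v\|^2,\qquad T_S=(m^2-\rho^2)\|v\|^2,
\]
so \ref{H1} holds as long as $v\ne0$. In the variables $(v_j,d_j)$, the $j$th coordinate evolves by
\begin{equation}\label{vd}
P(v_j,d_j)=\big(d_j,\ (1+\beta-a_j)d_j-\beta v_j\big),\qquad S(v_j,d_j)=\big(mv_j,\ (1-a_j)d_j-\beta\gamma v_j\big).
\end{equation}

\emph{Step 1: the coordinates of positive curvature.} Let $y=(v_j,d_j)_{j\ge2}$. We find a norm $|\cdot|$ and an integer $N\ge1$ such that
\begin{equation}\label{stable}
|Sy|\le m|y|,\qquad|S^NPy|\le\nu m^N|y|,
\end{equation}
with $\nu=\beta\gamma/m$ in case (i), and $\nu=3/4$ in case (ii). Put $\nu_j=\beta\gamma/(a_j-\gamma)$ and $w_j=d_j+\nu_jv_j$. By \eqref{vd}, $S$ maps $(v_j,w_j)$ to $(mv_j,(1-a_j)w_j)$. The map $P$ sends $v_j$ to $w_j-\nu_jv_j$, and $w_j$ to $(1+\beta-a_j+\nu_j)d_j-\beta v_j$.

In case (i), $\nu_j=\nu$, and $SP$ maps $(v_j,w_j)$ to $(m(w_j-\nu v_j),0)$. So we may take $N=1$ and $|y|=\max_j(|v_j|+|w_j|/\nu)$.

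In case (ii), fix $\chi\in(0,1)$ with $\chi>|1-a_j|$ for all $j\ge2$, and take $|y|=\max_j(|v_j|+2|w_j|)$. For small $\gamma$ we have $|1-a_j|\le\chi m$ and $0<\nu_j\le1/2$. The image of $w_j$ under $P$ then has modulus at most $(2\bar\beta+2)(|v_j|+|w_j|)$. Hence
\[
|S^NPy|\le m^N\big(\tfrac12+(4\bar\beta+4)\chi^N\big)|y| ,
\]
and \eqref{stable} holds for an $N$ that does not depend on $\beta$ or $\gamma$.

\emph{Step 2: the coordinate of negative curvature.} Put $r=d_1/v_1$. The steps $P$ and $S$ multiply $v_1$ by $r$ and by $m$. They act on $r>0$ through the increasing maps
\[
\pi(r)=1+\beta+a-\frac\beta r,\qquad\varsigma(r)=\frac{(1+a)r-\beta\gamma}{m}=r_*-\frac{r_*-r}{\kappa},
\]
where $r_*=\beta\gamma/(a+\gamma)$ and $\kappa=m/(1+a)<1$.

The difference $\pi(\rho)-r_*$ is strictly increasing in $a$. At $a=0$ it equals $1-\beta/\rho<0$. At $a=\gamma(\beta-\rho)/\rho$ we have $r_*=\rho$, and the difference equals $(\rho-m)(\beta-\rho)/\rho>0$. Let $a$ be, for the moment, the intermediate value at which $\pi(\rho)=r_*$. Then $r_*>\rho$ and $a+\gamma<\gamma\beta/\rho$.

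The last inequality in \eqref{range} reads $\gamma\beta^2\le\rho^2(\rho-\beta\gamma)$. It implies $\gamma\beta<\rho$, so $a<1$. It also shows that $\underline r=\varsigma(\rho)$ satisfies
\begin{equation}\label{rbar}
\underline r>\frac{\rho-\beta\gamma}{m}\ge\frac{\gamma\beta^2}{m\rho^2}>\frac{\beta\gamma}{m}.
\end{equation}
Since $\rho-\underline r=(r_*-\rho)(a+\gamma)/m$ and $r_*-\pi(\underline r)=\pi(\rho)-\pi(\underline r)=\beta(\rho-\underline r)/(\rho\,\underline r)$, we get
\begin{equation}\label{theta}
\frac{r_*-\pi(\underline r)}{r_*-\rho}=\frac{\beta(a+\gamma)}{m\rho\,\underline r}<\frac{\gamma\beta^2}{\rho^2(\rho-\beta\gamma)}\le1 .
\end{equation}
We claim that $\underline r>\nu$ and that the ratio in \eqref{theta} is smaller than $\kappa^{N-1}$. In case (i), these are \eqref{rbar} and \eqref{theta}. In case (ii), let $\gamma\to0$. Uniformly in $\beta\in(\rho,\bar\beta]$, the first lower bound in \eqref{rbar} tends to $1$, the ratio in \eqref{theta} tends to $0$, and $\kappa\to1$. This proves the claim for small $\gamma$. Its second part says that $\varsigma^i(\pi(\underline r))>\rho$ for $0\le i<N$.

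Now decrease $a$ slightly. Then $\pi(\rho)<r_*$, while the inequalities $r_*>\rho$, $\varsigma(\rho)>\nu$ and $\varsigma^i(\pi(\varsigma(\rho)))>\rho$ persist. By continuity, there are $\omega>0$ and $r_\pm$ such that
\begin{equation}\label{interval}
\nu<r_-<\varsigma(\rho-\omega),\qquad\pi(\rho+\omega)<r_+<r_*,\qquad\varsigma^i(\pi(r_-))>\rho+\omega\quad(0\le i<N).
\end{equation}

\emph{Step 3: the cone.} Suppose that $v_1>0$ and $r\in[r_-,r_+]$, and put $u=|y|/v_1$. Since $T_P/v_1^2=r^2-\rho^2+O(u^2)$, there is $u_0>0$ such that, for $u\le u_0$, a model orbit uses $P$ only if $r\le\rho+\omega$, and $S$ only if $r\ge\rho-\omega$. Recall that $\varsigma(r)<r$ for $r<r_*$. As long as $u\le u_0$, the relations \eqref{interval} give three facts.
\begin{itemize}
\item After each step, $v_1>0$ and $r\in(r_-,r_+)$.
\item Each step $P$ is followed by at least $N$ steps $S$.
\item The number of consecutive steps $S$ is uniformly bounded, since each of them multiplies $r_*-r\ge r_*-r_+>0$ by $1/\kappa>1$.
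\end{itemize}
By \eqref{stable}, a step $S$ does not increase $u$, and a block $S^NP$ multiplies $u$ by at most $\nu/r_-<1$. An unfinished block multiplies it by at most $C_0=\max\{1,|P|/r_-\}$, where $|P|$ is the operator norm on the variables $y$.

For $0<\zeta\le u_0/C_0$, define the closed cone
\[
\C=\{z:\ v_1\ge0,\ \ r_-v_1\le d_1\le r_+v_1,\ \ |y|\le\zeta v_1\}.
\]
It has nonempty interior, and its nonzero elements have $v_1>0$. By induction, every model orbit starting in $\C\setminus\{0\}$ satisfies
\[
u\k\le C_0(\nu/r_-)^{b_k}\zeta\le u_0,
\]
where $b_k$ is the number of blocks completed in the first $k$ steps. By the second and third facts, $b_k\to\infty$ uniformly over all such orbits. Hence \ref{H3} holds for large $K$.

Finally, $x_1=-(\beta-r)v_1/a$, and each step multiplies $x_1$ by $1-ar/(\beta-r)$. Since $r_-\le r<r_*<\beta$, this factor lies in $[1-\gamma,\,1-ar_-/\beta]$. The other components of $x$ are $O(\zeta)|x_1|$ along the orbit, so \ref{H2} holds when $\zeta$ is small. Theorem \ref{thm:abstract} completes the proof.
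\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rest}]
In both constructions $He_1=-\mu e_1$ for some $\mu>0$, and the interior of $\C$ contains a state $z^*=(-\xi e_1,e_1)$ with $\xi>0$. Put $x^*=-(1+\xi)e_1$ and
\[
f(x)=\tfrac12\langle Hx,x\rangle+\chi(\|x\|^2).
\]
Here $\chi$ is a $C^2$ piecewise polynomial that vanishes on $[0,(\xi+\frac12)^2]$ and equals $\|H\|\,t$ for large $t$. Then $f$ is coercive and semialgebraic, with Lipschitz gradient. We are free to prescribe the value and the derivative of $\chi$ at $(1+\xi)^2$, and we do so in such a way that
\[
-\alpha\nabla f(x^*)=e_1,\qquad f(x^*)>f(-\xi e_1)+\tfrac12+\tfrac{\sigma}{2\alpha}.
\]
At the state $z=(x^*,0)$ we have $d=e_1$, $\Delta_0=-1/(2\alpha)$, $Pz=z^*$ and $\Phi(Pz)<\Phi(z)+\sigma\Delta_0$. So Step 5 selects $P$, whatever the value of $\lambda_0$.

The strict inequality persists for $x\z$ near $x^*$ and under the perturbations in the statement, and then $z^{(1)}$ is close to $z^*$. Since $H$ is nonsingular, the perturbed function has a stationary point $\bar x$ near $0$. Its Hessian is close to $H$ on the ball $B$ of radius $\xi+\frac14$ about $\bar x$. Thus $x^{(1)}\in B$ and $(x^{(1)}-\bar x,v^{(1)})\in\C$, and Definition \ref{def:trap} applies from the second iteration on.
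\end{proof}

\subsection{Proofs of the avoidance results}

Put $b=\beta/\alpha$. For an exact step, $\nabla f(x)=bv-d/\alpha$ and $\Delta=-\|d\|^2/(2\alpha)-\gamma\|v\|^2$. If $\nabla^2f\preceq L\,\mathrm{Id}$, Taylor's formula therefore gives
\begin{equation}\label{desc}
2\big[f(x+d)-f(x)-\sigma\Delta\big]\le2b\langle v,d\rangle+\Big(L-\frac{2-\sigma}{\alpha}\Big)\|d\|^2+2\sigma\gamma\|v\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:avoid}]
Take $\bar x=0$, and put $G_i=-\alpha\phi_i'$. Note that $0<\gamma<1$. By continuity of $G_i'$, there are $R,c>0$ and constants $\underline g_i,\overline g_i$ such that
\[
0<\underline g_i\le G_i'\le\overline g_i\ \text{ on }[-R,R],\qquad\underline g_i-(1-\gamma)\overline g_i\ge c\qquad(1\le i\le p).
\]
We take $R$ so small that the decomposition of $f$ holds on the ball $B$ of radius $R$. Let $E$ be the set of initial states for which $\lambda_k=1$ and $x\k\in B$ for all $k$. It is a Borel set, because the iteration map is Borel.

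\emph{Step 1: expansion along a common word.} Fix $i\le p$ and drop this index. The $i$th coordinate of a run from $E$ stays in $[-R,R]$ and satisfies
\[
d=\beta v+G(x),\qquad x^+=x+d,\qquad v^+=d\ \text{ under }P,\qquad v^+=(1-\gamma)v-bd\ \text{ under }S .
\]
Consider two solutions of this scalar recursion that stay in $[-R,R]$ and use the same word in the letters $P,S$. Let $X,V,D$ be the differences of their values of $x,v,d$. Then $D=\beta V+gX$ and $D^+=\beta V^++g^+X^+$, with $g,g^+\in[\underline g,\overline g]$. Hence $X^+=X+D$, and
\[
D^+=\beta D+g^+X^+\ \text{ under }P,\qquad D^+=(m+g^+)D+\big(g^+-(1-\gamma)g\big)X\ \text{ under }S .
\]
Since $m\ge0$, the inequalities $X,D\ge0$ imply $D^+\ge cX^+\ge0$ in both cases. The same argument applies with the signs reversed. Therefore
\begin{equation}\label{expand}
X\z D\z\ge0\quad\Longrightarrow\quad|X^{(N)}|\ge(1+c)^{N-1}\big(|X\z|+|D\z|\big)\qquad(N\ge1).
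\end{equation}

\emph{Step 2: decay of the runs from $E$.} The zero sequence solves the scalar recursion for every word. Comparing a run from $E$ with it, \eqref{expand} shows that $xd\le0$ at every step. Since $\beta v=d-G(x)$ and $G(x)$ has the sign of $x$, it follows that $dv\ge0$ and $\beta|v|=|d|+|G(x)|$. In particular,
\begin{equation}\label{dv}
|d|\le\beta|v|,\qquad|x|\le\beta|v|/\underline g .
\end{equation}
So $|v^+|\le\beta|v|$ under $P$, while under $S$ the number $v^+$ lies between $mv$ and $(1-\gamma)v$.

We now restore the indices. For a word $w$ of length $N$, let $\ell_w$ be the product of a factor $\beta$ for each letter $P$ and a factor $1-\gamma$ for each letter $S$. A run from $E$ that begins with $w$ satisfies
\begin{equation}\label{decay}
|x_i^{(N)}|\le(\beta/\underline g_i)\,\ell_w\,\|v\z\|\qquad(1\le i\le p).
\end{equation}
In case (b) we have more. When $S$ is selected with $\lambda_k=1$, Steps 4 and 5 of the algorithm give $\Phi(Sz)<\Phi(Pz)$. The states $Sz$ and $Pz$ have the same position, so $\|v^+\|<\|d\|$. As $p=n$, \eqref{dv} yields $\|v^+\|\le\beta\|v\|$ for both letters. Thus \eqref{decay} holds with $\ell_w$ redefined as $\beta^N$. In either case, the assumption of the theorem gives
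\[
\sum_{|w|=N}\ell_w^{\,p}\le1 .
\]

\emph{Step 3: counting.} Fix $v\z$ and $x_{p+1}\z,\dots,x_n\z$, and consider the corresponding slice of $E$ in $\R^p$. Take two points of the slice whose runs begin with the same word $w$ of length $N$. In each of the first $p$ coordinates we have $V\z=0$, so $X\z D\z\ge0$. By \eqref{expand} and \eqref{decay}, the two points differ by at most $C(1+c)^{-N}\ell_w$ in each coordinate, where $C$ does not depend on $N$ or $w$. The measure of the slice is therefore at most
\[
C^p(1+c)^{-pN}\sum_{|w|=N}\ell_w^{\,p}\le C^p(1+c)^{-pN},
\]
which tends to $0$. By Fubini's theorem, $E$ is null.

\emph{Step 4: the global statement.} Assume \eqref{unit}. By \eqref{desc},
\[
2[\Phi(Sz)-\Phi(z)-\sigma\Delta]\le\Big(L-\frac{2-\sigma}\alpha\Big)\|d\|^2-2(1-\sigma)\gamma\|v\|^2+\|\gamma v+bd\|^2 .
\]
With $t=\gamma/(2-2\sigma)\in(0,1)$, we have $\|\gamma v+bd\|^2\le\gamma^2\|v\|^2/t+b^2\|d\|^2/(1-t)$. So the right-hand side is nonpositive by \eqref{unit}, and $\lambda_k=1$ always.

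The determinants of the blocks \eqref{blocks} are $\beta>0$ and $m-(1-\gamma)\alpha q>0$. By Lemma \ref{lem:null}, preimages of null sets under $P$ and $S$ are null. If $x\k\to\bar x$, then $z\k\in E$ for some $k$. Hence $z\z$ belongs to the countable union of the preimages of $E$ under finite compositions of $P$ and $S$, which is null.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
Let $L$ be a Lipschitz constant of $\nabla f$. Under \eqref{rule}, $b=1-2\gamma\in(0,1)$. By \eqref{desc} and $2\langle v,d\rangle\le\|v\|^2+\|d\|^2$,
\[
2[\Phi(Pz)-\Phi(z)-\sigma\Delta_k]\le\Big(L+1+b-\frac{2-\sigma}{\alpha_k}\Big)\|d\|^2-2(1-\sigma)\gamma\|v\|^2 .
\]
This is nonpositive when $L_k\ge2(L+2)$. So $L_k$ increases only finitely often, and every run eventually iterates a single map $P$. If such a run converges to a strict saddle $\bar x$, then $z\k\to(\bar x,0)$. By \eqref{blocks} and Lemma \ref{lem:null}, from some iteration on it lies in a null set determined by the final value of $L_k$.

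Each earlier step is one of the countably many maps $P$ or $S_\lambda$ with $L_k=t^jL_0$ and $\lambda=\delta^i$. By Lemma \ref{lem:null}, it suffices to show that their Jacobians are invertible almost everywhere. This is clear for $P$. By \eqref{blocks}, the Jacobian of $S_\lambda$ is singular exactly when $\nabla^2f(x)$ has the eigenvalue
\[
q=\frac{t^jL_0/2+1-\gamma}{\lambda}-\frac{b^2}{1-\lambda\gamma}.
\]
Each $x$ belongs to at most $n$ of the closed sets $\{x:\ q\in\operatorname{spec}\nabla^2f(x)\}$, $q\in\R$. Hence only countably many of these sets have positive measure. For each pair $(i,j)$, the number $q$ is an injective function of $L_0$, so only countably many values of $L_0$ have to be excluded.
\end{proof}

\end{document}
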